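\documentclass{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}

\begin{document}

\title{Sharp integrability thresholds for well-posedness and passivity of parabolic bilinear control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bilinear systems with a negative self-adjoint generator and control operators with values in $X_{-1/2}$ are known to be well-posed and passive for square integrable controls. We determine how far this requirement on the multiplicative control can be relaxed when its co-located output is continuous on the state space. Let a concave modulus $\omega(s)$ bound the integral of the norm of the control over sets of measure $s$. Then existence, uniqueness and passivity of mild solutions each hold for all such systems and controls if and only if $\int_0^1\omega(s)^{-2}\dd s=\infty$. For instance, the class $L^2(\log L)^{-\beta}$ is allowed exactly for $\beta\le2$. Necessity is shown by one lossless system with two scalar controls, in which a continuous trajectory leaves the zero state although no power is supplied. For a system with one scalar control, we obtain the same behavior with a control lying in every $L^p$, $p<2$. For a district heating pipe with Dirichlet conditions at both ends, the critical exponent for uniqueness and passivity is $3/2$.
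\end{abstract}

\section{Introduction}

In many parabolic control problems the control is a flow velocity, and it multiplies a derivative of the state. The temperature in a district heating pipe, for example, obeys an equation of the type $\partial_t\theta=\partial_\xi^2\theta-u(t)\partial_\xi\theta$. Such models are instances of
\begin{equation}\label{sys}\tag{$\Sigma$}
\dot x(t)=Ax(t)+B_1F(u_1(t),x(t))+B_2u_2(t),\qquad x(0)=x_0,
\end{equation}
where $A$ is self-adjoint and negative on a Hilbert space $X$, $F$ is bounded and bilinear, and $B_1,B_2$ map into $X_{-1/2}$.

Hosfeld, Jacob and Schwenninger \cite{HJS} constructed mild solutions of bilinear systems with admissible control operators. Dahmani, Gernandt, Hosfeld, Reis and Tasci \cite{DGHRT} added continuous dependence and passivity. By their Theorem~3, if $u_1$ and $u_2$ are square integrable, then \eqref{sys} is passive for the co-located output and the storage function $\frac12\|x\|^2$. The exponent $2$ comes from admissibility, which does not see any cancellation in the bilinear term. For a transport term, however, the co-located output is continuous on $X$, and often it is zero. Mild solutions, the supply rate and the formal energy estimate then make sense for every $u_1\in L^1$. This is also the class of velocities in which the pipe model is posed in \cite[Sec.~4.3]{DGHRT}. One may therefore ask how much of the gap between $L^2$ and $L^1$ can be closed.

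The closest earlier results concern advection--diffusion equations with a divergence-free drift. Bonicatto, Ciampa and Crippa \cite{BCC} proved uniqueness in $L^\infty_tL^2_x$ and the energy identity for drifts in $L^2_tL^\infty_x$. Moerschell and Sorella \cite{MS} showed non-uniqueness for drifts in $L^p_tL^\infty_x$, $p<2$. Cheskidov and Liu \cite{CLiu} obtained non-uniqueness in a class logarithmically close to $L^2_tL^\infty_x$. For drifts in $L^{2,\infty}_tL^\infty_x$, they proved uniqueness among solutions of bounded energy that satisfy the energy inequality from almost every time. Weak-in-time conditions for the Navier--Stokes energy equality appear in \cite{CLuo}.

Two further difficulties arise in the control setting. First, the counterexamples above design a drift depending on space and time, whereas finitely many controls only change the amplitudes of fixed operators. Second, mild solutions are continuous in the norm of $X$. A cascade that brings energy in from infinite frequency at a single instant, in the manner of Depauw \cite{Dep}, is only weakly continuous and so does not contradict passivity of mild solutions.

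Our first contribution is the exact integrability condition. Put
\[
\omega_u(s):=\sup_{|E|\le s}\int_E\|u(t)\|\dd t .
\]
If the output co-located with $u_1$ is continuous on $X$, then well-posedness and passivity hold for $u_2\in L^2$ and every $u_1\in L^1$ with
\begin{equation}\label{O}\tag{O}
\int_0^1\frac{\dd s}{\omega_{u_1}(s)^2}=\infty .
\end{equation}
This covers weak $L^2$ and $L^2(\log L)^{-2}$, and no energy inequality is assumed of the solutions.

Our second contribution is a matching lower bound. For one fixed lossless system with two scalar controls, every concave bound on $\omega_{u_1}$ with a convergent integral admits a control for which a mild solution leaves the zero state. It also admits a control for which mild solutions fail to exist. Another system shows that no exponent $p<2$ is sufficient even with one scalar control. Particular systems can do better, and our third contribution is the critical exponent of the pipe with Dirichlet conditions at both ends, which is $3/2$.

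Section~\ref{sec:pos} proves the sufficiency of \eqref{O}, and Section~\ref{sec:neg} contains the counterexamples. The pipe is treated in Section~\ref{sec:pipe}. Section~\ref{sec:con} records what remains open.

\subsection*{Notation}

All Hilbert spaces are real. Complex ones are included by taking the real part of the inner product. Negative means $\langle Ax,x\rangle\le0$ on $D(A)$. We put $\Lambda=(1-A)^{1/2}$ and write $X_\alpha$ for the space with norm $\|x\|_\alpha=\|\Lambda^{2\alpha}x\|$. Inner products and the dualities extending them are denoted by $\langle\cdot,\cdot\rangle$. The time interval is $[0,1]$, and the constant $C$ may change from line to line.

If $f$ is the decreasing rearrangement of $\|u(\cdot)\|$, then $\omega_u(s)=\int_0^sf$. Hence $\omega_u$ is concave and $f(s)\le\omega_u(s)/s$. A \emph{modulus} is an increasing concave bijection $\omega$ of $[0,\infty)$. It defines the complete norm
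\[
\|u\|_\omega:=\sup_{s>0}\frac{\omega_u(s)}{\omega(s)},
\]
which is stronger than the $L^1$-norm. Note that $\|\mathbf 1_E\|_\omega=|E|/\omega(|E|)$.

\section{Solution theory and passivity below $L^2$}\label{sec:pos}

Let $X,U_1,U_2,Z$ be Hilbert spaces and let $A$ be self-adjoint and negative. Let $B_1\in\mathcal L(Z,X_{-1/2})$ and $B_2\in\mathcal L(U_2,X_{-1/2})$, and let $F\colon U_1\times X\to Z$ be bounded and bilinear. We abbreviate $B(h)x:=B_1F(h,x)$, so that $\|B(h)x\|_{-1/2}\le C\|h\|\|x\|$. The co-located outputs of \cite{DGHRT} are given for $x\in X_{1/2}$ by
\[
\langle h,y_1(x)\rangle=\langle B(h)x,x\rangle\quad(h\in U_1),\qquad y_2(x)=B_2^*x .
\]
Our additional hypothesis is
\begin{equation}\label{H}\tag{H}
\|y_1(x)\|\le c\|x\|^2\qquad\text{for all }x\in X_{1/2}.
\end{equation}
By polarization, $y_1$ then extends to a continuous quadratic map on $X$. We call the system \emph{lossless} if $y_1=0$; this refers to the bilinear term only. Transport by a bounded vector field with bounded divergence, under Dirichlet or periodic conditions, satisfies \eqref{H}.

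\begin{remark}
Square integrability cannot be relaxed in general for $u_2$, nor for $u_1$ without \eqref{H}. Let $f\in L^1\setminus L^2$ be positive and nonincreasing. On $X=U_2=\ell^2$ take $Ae_j=-4^je_j$, $B_1=0$, $B_2e_j=2^je_j$, $x_0=0$, and $u_2(1-s)=f(s)e_j$ for $4^{-j-1}<s\le4^{-j}$. The $j$-th coordinate of $x(1)$ would be at least $\frac3{4e}2^{-j}f(4^{-j})$, which is not square summable. Adding a constant state coordinate turns this input into a bilinear one.
\end{remark}

\begin{definition}
Let $u_1,u_2$ be integrable. A \emph{weak solution} of \eqref{sys} is a weakly continuous function $x\colon[0,1]\to X$ with $x(0)=x_0$ that is absolutely continuous in $X_{-1}$ and satisfies the equation there almost everywhere. A \emph{mild solution} is a weak solution in $C([0,1];X)$.
\end{definition}

Weak solutions are bounded in $X$. Mild solutions are exactly the continuous solutions of the variation of constants formula, see \cite[Sec.~4.1]{TW}, so the notion agrees with that of \cite{DGHRT}.

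The following lemma is where \eqref{O} is used. In its application, $Q(k)$ measures the dissipation up to frequency $k$, and $P(k)$ bounds the energy flux through that frequency.

\begin{lemma}\label{lem:flux}
Let $\omega$ be a modulus with $\int_0^1\omega^{-2}=\infty$. Let $S\colon(0,\infty)\to[0,1]$ be measurable with $S(\sigma)\to0$ as $\sigma\to\infty$, and put
\[
Q(k)=\int_0^k\sigma S(\sigma)\dd\sigma,\qquad P(k)=\frac1k\int_0^k\sigma\,\omega(S(\sigma))\dd\sigma .
\]
If $Q\le C_0(1+P)$ for some $C_0>0$, then $Q$ is bounded and $\liminf_{k\to\infty}P(k)=0$.
\end{lemma}

\begin{proof}
The inverse function $J$ of $\omega$ is convex with $J(0)=0$, so $W(\rho):=\rho J(1/\rho)$ is nonincreasing. By Fubini's theorem,
\begin{equation}\label{eq:W}
\int_r^\infty W(\rho)\dd\rho=\frac12\int_0^\infty\big(\omega(s)^{-2}-r^2\big)_+\dd s=\infty\qquad\text{for all }r>0.
\end{equation}
We claim that, for $\epsilon>0$ and $0<a<b$,
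\begin{equation}\label{eq:claim}
P\ge2\epsilon\text{ on }[a,b]\quad\Longrightarrow\quad Q(b)\ge\epsilon^2\int_{a/\epsilon}^{b/\epsilon}W(\rho)\dd\rho .
\end{equation}
Put $q(\sigma)=\sigma\omega(S(\sigma))/\epsilon$ and $g(\sigma)=\epsilon W(\max\{\sigma,a\}/\epsilon)$. Where $q\ge1$, convexity gives
\[
\sigma S=\sigma J(q\epsilon/\sigma)\ge q\sigma J(\epsilon/\sigma)\ge qg .
\]
Thus $\sigma S\ge(q-1)g$ everywhere. The function $I(k)=\int_0^k(q-2)=k(P(k)/\epsilon-2)$ is nonnegative on $[a,b]$. Since $g$ is nonincreasing and is constant on $[0,a]$,
\[
\int_0^b(q-2)g=I(b)g(b)-\int_a^bI\dd g\ge0 .
\]
Hence $Q(b)\ge\int_0^bg$, which implies \eqref{eq:claim}.

Suppose that $Q$ is unbounded. Choose $k_n\uparrow\infty$ with $Q(k_n)=2^n$, and let $\epsilon_n=2^n/(4C_0)$. For large $n$ we have $P\ge2\epsilon_n$ on $[k_n,\infty)$. As $S\to0$ implies $P(k)=o(k)$, the numbers $r_n=k_n/\epsilon_n$ tend to infinity. By \eqref{eq:claim} on $[k_n,k_{n+1}]$,
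\[
\int_{r_n}^{2r_{n+1}}W\le2^{n+1}\epsilon_n^{-2}.
\]
These bounds are summable and the intervals cover a half-line, contradicting \eqref{eq:W}. So $Q$ is bounded. If $\liminf P>0$, then \eqref{eq:claim} with $b\to\infty$ contradicts \eqref{eq:W} again.
\end{proof}

We combine the lemma with a frequency-localized energy balance, a standard device in the study of Onsager's conjecture \cite{CCFS,CLuo}.

\begin{theorem}\label{thm:pos}
Assume \eqref{H}. Let $x_0\in X$ and $u_2\in L^2([0,1];U_2)$, and let $u_1\in L^1([0,1];U_1)$ satisfy \eqref{O}. Then \eqref{sys} has exactly one weak solution $x$. It belongs to $C([0,1];X)\cap L^2([0,1];X_{1/2})$ and satisfies, for all $t$,
\begin{equation}\label{eq:energy}
\tfrac12\|x(t)\|^2-\tfrac12\|x_0\|^2=\int_0^t\langle Ax,x\rangle+\langle u_1,y_1(x)\rangle+\langle u_2,y_2(x)\rangle\dd s .
\end{equation}
In particular, the system is passive with storage function $\frac12\|x\|^2$. On the set of such data, the map $(x_0,u_1,u_2)\mapsto x$ is continuous from $X\times L^1\times L^2$ to $C([0,1];X)\cap L^2([0,1];X_{1/2})$.
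\end{theorem}

\begin{proof}
By concavity of $\omega_{u_1}$, the modulus $\omega(s)=\omega_{u_1}(s)+s$ also satisfies $\int_0^1\omega^{-2}=\infty$.

\emph{Step 1: Every weak solution satisfies \eqref{eq:energy}.} Let $x$ be a weak solution, bounded by $M>0$. The function $z_k=k^2(k^2+\Lambda^2)^{-1}x$ is absolutely continuous in $X$. The increment of $\langle x,z_k\rangle$ over $[s,t]$ equals $\langle z_k(t)-z_k(s),x(t)+x(s)\rangle$. Hence $\langle x,z_k\rangle$ is absolutely continuous with derivative $2\langle\dot x,z_k\rangle$, and
\begin{equation}\label{eq:loc}
\Big[\tfrac12\langle x,z_k\rangle\Big]_0^t=\int_0^t\langle Az_k,x\rangle+\langle u_1,y_1(z_k)\rangle+\langle B_2u_2,z_k\rangle+\Pi_k\dd s,
\end{equation}
where $\Pi_k=\langle B(u_1)(x-z_k),z_k\rangle$. With $N_k=\|\min\{\Lambda,k\}x\|$, the spectral theorem gives
\[
\|\Lambda z_k\|\le N_k,\qquad\|x-z_k\|\le N_k/k,\qquad-\langle Az_k,x\rangle\ge\tfrac12N_k^2-M^2 .
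\]
Put $h_\sigma(t)=M^{-2}\|\mathbf 1_{(\sigma,\infty)}(\Lambda)x(t)\|^2\in[0,1]$ and $S(\sigma)=\int_0^1h_\sigma\dd t$. Then $S(\sigma)\to0$ and $N_k^2=2M^2\int_0^k\sigma h_\sigma\dd\sigma$. The layer cake formula and Jensen's inequality yield
\[
\int_0^1\|u_1\|h_\sigma\dd t\le\int_0^1\omega(|\{h_\sigma>r\}|)\dd r\le\omega(S(\sigma)).
\]
In the notation of Lemma~\ref{lem:flux}, we therefore have
\[
\int_0^1N_k^2\dd t=2M^2Q(k),\qquad\int_0^1|\Pi_k|\dd t\le\frac Ck\int_0^1\|u_1\|N_k^2\dd t\le2CM^2P(k).
\]
Now \eqref{eq:loc} at $t=1$ and \eqref{H} give $Q\le C(1+\sqrt Q+P)$, so the lemma applies. Boundedness of $Q$ means $x\in L^2([0,1];X_{1/2})$. Thus $z_k\to x$ in this space, and also pointwise and boundedly in $X$. Letting $k\to\infty$ in \eqref{eq:loc} along a sequence with $P(k)\to0$ proves \eqref{eq:energy}. It follows that $\|x\|$ is continuous, and hence so is $x$.

\emph{Step 2: Uniqueness.} From \eqref{eq:energy} and the inequalities of Young and Gronwall we get
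\begin{equation}\label{eq:apriori}
\|x(t)\|^2+\int_0^t\|x\|_{1/2}^2\dd s\le\Big(\|x_0\|^2+\int_0^1\|B_2u_2\|_{-1/2}^2\dd s\Big)e^{2+2c\|u_1\|_{L^1}} .
\end{equation}
By linearity this gives uniqueness. It also gives Lipschitz dependence on $(x_0,u_2)$, uniformly for $u_1$ bounded in $L^1$.

\emph{Step 3: Existence.} Fix $x_0,u_2$. Let $u_1^n\to u_1$ in $L^1$, where each $u_1^n$ satisfies \eqref{O} and has a solution $x_n$. By \eqref{eq:apriori} and the equation, the $x_n$ are uniformly bounded in $X$ and equicontinuous in $X_{-1}$. A subsequence therefore converges weakly in $X$, uniformly in $t$, and weakly in $L^2([0,1];X_{1/2})$. Testing the integrated equation with elements of $D(A)$ shows that the limit $x$ is a weak solution for $u_1$. The truncations $u_1^n=u_1\mathbf 1_{\{\|u_1\|\le n\}}$ have solutions by \cite[Thm.~3]{DGHRT}, which covers all $L^2$ controls. This proves existence.

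\emph{Step 4: Continuity in $u_1$.} By uniqueness, the whole sequence in Step~3 converges in the sense stated there. Write $x_n=x+d_n$ and subtract the identities \eqref{eq:energy} for $x_n$ and $x$. The term $\int_0^t\langle u_1^n-u_1,y_1(x_n)\rangle$ tends to zero uniformly in $t$. So do the terms linear in $d_n$, by the weak convergence and the compactness of $x([0,1])$. What remains is
\[
\tfrac12\|d_n(t)\|^2-\int_0^t\langle Ad_n,d_n\rangle\dd s\le o(1)+c\int_0^t\|u_1\|\|d_n\|^2\dd s,
\]
and Gronwall's inequality finishes the proof.
\end{proof}

\begin{remark}
Controls in weak $L^2$ have $\omega_{u_1}(s)\le C\sqrt s$ and thus satisfy \eqref{O}. Steps~1 and~2 do not use the Hilbert structure of $U_1$. They apply to the advection--diffusion equation on the torus with a divergence-free drift $b$, with $\|b(t)\|_{L^\infty}$ in place of $\|u_1(t)\|$. So uniqueness of bounded energy solutions holds in a larger class of drifts than $L^{2,\infty}_tL^\infty_x$, and without the energy inequality assumed in \cite{CLiu}.
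\end{remark}

\section{Failure of passivity for lossless systems}\label{sec:neg}

In this section $B_2=0$, the control $u=u_1$ takes values in $\RR$ or $\RR^2$, and the system is lossless. Thus $B(h)$ is skew-symmetric and, by duality, bounded from $X_{1/2}$ to $X$. Throughout, $\omega$ is a modulus with $\int_0^1\omega^{-2}<\infty$, unless stated otherwise. In particular, $s/\omega(s)\to0$ as $s\to0$.

\begin{definition}
The system \emph{fails at $\omega$} if both of the following hold for every $\epsilon>0$.
\begin{enumerate}[(a)]
\item There are a control with $\|u\|_\omega\le\epsilon$ and a mild solution with $x(0)=0$ and $x(1)\ne0$.
\item There are a control with $\|u\|_\omega\le\epsilon$ and an initial state for which no mild solution exists on $[0,1]$.
\end{enumerate}
\end{definition}

The output is zero, so (a) rules out every storage function that vanishes exactly at the origin. We first reduce failure to two finite-step transfer properties and then verify them for two systems.

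\subsection{From cascades to continuous solutions}

For bounded $u$, Theorem~\ref{thm:pos} provides contractive solution operators $\Phi_u(t,s)$. If $z\colon[s,t]\to D(A)$ is Lipschitz in the graph norm, the energy identity for the difference of $z$ and a solution gives
\begin{equation}\label{eq:err}
\|\Phi_u(t,s)z(s)-z(t)\|\le\int_s^t\|\dot z-Az-B(u)z\|\dd r .
\end{equation}
Taking $z$ constant and using density, we find for each fixed $z\in X$ that
\begin{equation}\label{eq:short}
\Phi_u(t,s)z\to z\qquad\text{as }\ t-s+\int_s^t|u|\to0,\ \text{ uniformly in }u,s,t .
\end{equation}

Call $u\in L^1$ \emph{tame} if there is a finite set $E$ such that $u$ is bounded outside $E+[0,\delta]$ for every $\delta>0$. Tame controls also have unique mild solutions. Indeed, to start at $s\in E$, replace $u$ by zero on $[s,s+\delta]$. By \eqref{eq:short} and contractivity, the resulting solutions converge uniformly near $s$ as $\delta\to0$. Moreover, the norm of any mild solution is nonincreasing away from $E$, hence everywhere by continuity. So $\Phi_u$ is defined and contractive for tame $u$. Property \eqref{eq:short} remains valid, and so does \eqref{eq:err} for constant $z$.

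Suppose that we are given orthonormal vectors $e_j$, positive numbers $\tau_j$ and $b_j$ with $b_{j+1}\ge\frac54b_j$, and control values $h_j$ with $|h_j|=\pi/(2b_j\tau_j)$, such that
\begin{gather}
\sum_jb_j^2\tau_j<\infty,\qquad b_j\,\omega(\tau_j)\to\infty,\label{eq:par}\\
\sum_j\big\|e^{\tau_j(A+B(h_j))}e_{j+1}-e_j\big\|<\infty.\label{eq:step}
\end{gather}
Put $\sigma_m=\sum_{j\ge m}\tau_j$. The \emph{cascade} is the control $v$ that equals $h_j$ on $(\sigma_{j+1},\sigma_j]$. Its restriction to $(0,\sigma_m]$ is denoted by $v_m$. We have
\begin{equation}\label{eq:v}
\|v_m\|_{L^1}\le8/b_m,\qquad b_m^2\sigma_m\to0,\qquad\|v_m\|_\omega\to0 .
\end{equation}
The first two statements are immediate. For the third, let $\eta=\sup_{j\ge m}(b_j\omega(\tau_j))^{-1}$ and $s>0$, and let $i\ge m$ be the first index with $\tau_i\le s$. The steps $j\ge i$ have total integral at most $8/b_i\le8\eta\omega(s)$. The steps $m\le j<i$ have height at most $2\eta\omega(\tau_j)/\tau_j\le2\eta\omega(s)/s$. Hence $\|v_m\|_\omega\le10\eta$.

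By \eqref{eq:step} and contractivity, the limit
\[
w(t)=\lim_{j\to\infty}\Phi_v(t,\sigma_j)e_j
\]
exists locally uniformly on $(0,\sigma_0]$. It solves the equation there, with $\|w\|\le1$ and $\|w(\sigma_j)-e_j\|\to0$. Since $\dot w$ is integrable in $X_{-1}$ and $e_j\rightharpoonup0$, setting $w(0)=0$ gives a weak solution. It is not continuous at $0$.

A time $t_0$ is a \emph{source} of a tame control $u$ if $u(t_0+\cdot)=v$ on some interval $(0,\delta)$. We then write $w_{u,t_0}$ for the weak solution that vanishes up to $t_0$, equals $w(\cdot-t_0)$ just after $t_0$, and is continued by $\Phi_u$. It is bounded by $1$ and continuous except at $t_0$.

\begin{definition}
The cascade \emph{can be split} if, for large $m$, there are tame controls $g_m$ on intervals $[0,\sigma_m']$ with $\sigma_m'>\sigma_m$, having $0$ and $\sigma_m$ as sources, such that
\[
\sigma_m'\to0,\qquad\|g_m\|_\omega\to0,\qquad\Big\|\tfrac1{\sqrt2}\big(w_{g_m,0}+w_{g_m,\sigma_m}\big)(\sigma_m')-e_m\Big\|\to0 .
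\]
\end{definition}

Splitting replaces one discontinuity by two smaller ones with almost the same effect. Repeating it removes the discontinuities in the limit.

\begin{proposition}\label{prop:split}
If \eqref{eq:par} and \eqref{eq:step} hold and the cascade can be split, then the system fails at $\omega$.
\end{proposition}

\begin{proof}
\emph{Step 1: Splitting one source.} Let $u$ be tame, and let $x=\sum_{i=0}^Na_iw_{u,t_i}$ with distinct sources $t_i\in(0,1)$. Put $\beta=t_0+\sigma_m$ and $\alpha=\beta-\sigma_m'$. As $m\to\infty$, the window $I=[\alpha,\beta]$ shrinks to $t_0$. For large $m$ it lies in $(0,1)$ and contains no other $t_i$, and $u(t_0+\cdot)=v_m$ on $(0,\sigma_m]$.

Let $\tilde u$ equal $g_m(\cdot-\alpha)$ on $I$ and $u$ elsewhere. This control is tame, and we set
\[
\tilde x=\frac{a_0}{\sqrt2}\big(w_{\tilde u,\alpha}+w_{\tilde u,\alpha+\sigma_m}\big)+\sum_{i=1}^Na_iw_{\tilde u,t_i}.
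\]
Since $u$ is bounded in a left neighborhood of $t_0$,
\[
\|\tilde u-u\|_\omega\le\|g_m\|_\omega+\|v_m\|_\omega+\|u\mathbf 1_{[\alpha,t_0]}\|_\omega\to0 .
\]
Up to time $\alpha$ we have $\tilde x=x$. Let $r$ and $\tilde r$ be the sums over $i\ge1$ in $x$ and $\tilde x$. The function $r$ does not depend on $m$ and is continuous at $t_0$, while $\tilde r(t)=\Phi_{\tilde u}(t,\alpha)r(\alpha)$ on $I$. By \eqref{eq:short}, both equal $r(t_0)+o(1)$ uniformly on $I$. At time $\beta$, the remaining terms of $x$ and $\tilde x$ both equal $a_0e_m+o(1)$. After $\beta$, the contributions of later sources cancel, and $\tilde x-x$ evolves by the contractions $\Phi_u$. Consequently,
\[
\sup_I\|\tilde x-x\|\le(1+\sqrt2)|a_0|+o(1),\qquad\sup_{[0,1]\setminus I}\|\tilde x-x\|=o(1).
\]

\emph{Step 2: Proof of (a).} Let $u^0$ be zero up to time $1-\sigma_m$ and run $v_m$ afterwards, and let $x^0=w_{u^0,1-\sigma_m}$. For large $m$ we have $\|u^0\|_\omega\le\epsilon/2$ and $\|x^0(1)\|\ge1/2$.

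Suppose that $x^n$ is a sum over $2^n$ distinct sources of $u^n$, each with coefficient $2^{-n/2}$. Apply Step~1 to these sources one after another, using pairwise disjoint windows and taking $m$ large each time. This produces $(u^{n+1},x^{n+1})$ of the same form, with
\begin{gather*}
\|u^{n+1}-u^n\|_\omega\le2^{-n-2}\epsilon,\qquad\sup_{[0,1]}\|x^{n+1}-x^n\|\le3\cdot2^{-n/2},\\
\|x^{n+1}(1)-x^n(1)\|\le2^{-n-3}.
\end{gather*}
Thus $u^n\to u$ in $L^1$ with $\|u\|_\omega\le\epsilon$, and $x^n\to x$ uniformly. The limit is a weak solution for $u$ with $x(0)=0$ and $\|x(1)\|\ge1/4$. For every $t$ we have $\limsup_{t'\to t}\|x^n(t')-x^n(t)\|\le2^{-n/2}$. Hence $x$ is continuous.

\emph{Step 3: Proof of (b).} Let $u(t)=-v(\sigma_m-t)$ for $t<\sigma_m$ and $u=0$ afterwards, and let $x_0=e_m$. Suppose that $x$ is a mild solution. The adjoint of $A+B(h_j)$ is $A-B(h_j)$, so $x(\sigma_m-\sigma_j)=\Phi_v(\sigma_m,\sigma_j)^*e_m$ for $j>m$. Therefore
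\[
\langle x(\sigma_m-\sigma_j),e_j\rangle\to\langle e_m,w(\sigma_m)\rangle\qquad(j\to\infty).
\]
For large $m$ the limit is nonzero and $\|u\|_\omega\le\epsilon$. Since $e_j\rightharpoonup0$, this contradicts the continuity of $x$ at $\sigma_m$.
\end{proof}

\subsection{Two scalar controls}

Let $X=\ell^2(\mathbb N_0)$ with its standard basis $(e_j)$, and put
\[
b_j=(5/4)^j,\qquad Ae_j=-b_j^2e_j,\qquad R_jx=x_{j+1}e_j-x_je_{j+1}.
\]
The operator $R_j$ generates the rotations of the plane spanned by $e_j$ and $e_{j+1}$, which we call \emph{link} $j$. For $h=(h^{(1)},h^{(2)})\in\RR^2$ let
\begin{equation}\label{eq:two}
B(h)=h^{(1)}\sum_{j\text{ odd}}b_jR_j+h^{(2)}\sum_{j\text{ even}}b_jR_j .
\end{equation}
Both sums are block diagonal, skew-symmetric and bounded from $X$ to $X_{-1/2}$.

\begin{theorem}\label{thm:two}
The lossless system \eqref{eq:two} fails at every modulus $\omega$ with $\int_0^1\omega^{-2}<\infty$.
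\end{theorem}

\begin{proof}
\emph{Step 1: The cascade.} Let $J$ be the inverse function of $\omega$. For every $N>0$,
\[
\sum_jb_j^2J(N/b_j)=\int_0^{J(N)}\sum_{b_j\le N/\omega(s)}b_j^2\dd s\le3N^2\int_0^{J(N)}\frac{\dd s}{\omega(s)^2}<\infty .
\]
So $\tau_j=J(N_j/b_j)$ satisfies \eqref{eq:par} if $N_j\to\infty$ slowly enough.

A \emph{pulse} of angle $\vartheta$ and length $\tau$ on link $l$ sets the control belonging to the parity of $l$ equal to $\vartheta/(b_l\tau)$ for a time $\tau$, and the other control to zero. Without $A$, it would rotate every link $j\equiv l\pmod2$ by the angle $\vartheta b_j/b_l$. If this undamped motion of a unit vector stays in the span of $e_0,\dots,e_n$, then by \eqref{eq:err} the true motion differs from it by at most $\tau b_n^2$. The pulses of angle $\pi/2$ and length $\tau_j$ on the links $j$ therefore satisfy \eqref{eq:step}.

\emph{Step 2: Splitting.} Fix an integer $L\ge2$. Let $g_m$ consist of the following parts, in this order:
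\begin{enumerate}[(i)]
\item the control $v_m$, followed by $v_{m+L}$;
\item for $l=m+L-1,\dots,m+1$, a pulse of angle $5^{l-m+1}\pi/2$ and length $\tau_m$ on link $l$;
\item a pulse of angle $\pi/4$ and length $\tau_m$ on link $m$.
\end{enumerate}
We follow $(w_{g_m,0}+w_{g_m,\sigma_m})/\sqrt2$ as $m\to\infty$. By \eqref{eq:err} and \eqref{eq:v}, the control $v_{m+L}$ moves $e_m$ by at most
\[
b_m^2\sigma_{m+L}+b_m\|v_{m+L}\|_{L^1}\le o(1)+8(4/5)^L .
\]
Up to an error of this size, the state after (i) is $(e_m+e_{m+L})/\sqrt2$.

Consider the undamped motion in (ii). The angle of the pulse on link $l$ is $\pi/2$ modulo $2\pi$, so it maps $e_{l+1}$ to $e_l$. It also rotates one link $j\in\{m-1,m\}$, by the angle $5^{j-m+1}4^{l-j}\pi/2\in2\pi\mathbb Z$, so it returns $e_m$ to itself. Thus (ii) leads to $(e_m+e_{m+1})/\sqrt2$, which (iii) turns into $e_m$.

The damping in (ii) and (iii) causes an error of at most $L\tau_mb_{m+L}^2=o(1)$. Each of these $L$ pulses has $\|\cdot\|_\omega$-norm at most $5^L\pi/(2b_m\omega(\tau_m))=o(1)$. Hence, for fixed $L$, the length and the norm of $g_m$ tend to zero, and the final error is at most $8(4/5)^L+o(1)$. Letting $L\to\infty$ slowly with $m$ shows that the cascade can be split. Proposition~\ref{prop:split} completes the proof.
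\end{proof}

Theorems~\ref{thm:pos} and~\ref{thm:two} together give the characterization.

\begin{corollary}
Consider all systems satisfying \eqref{H} with $B_2=0$, and all initial states. Fix any one of the following properties: existence of a mild solution, uniqueness of mild solutions, or passivity of all mild solutions with storage function $\frac12\|x\|^2$.
\begin{enumerate}[(i)]
\item For an arbitrary modulus $\omega$, the property holds for all controls with $\|u\|_\omega<\infty$ if and only if $\int_0^1\omega^{-2}=\infty$.
\item The property holds for all controls with $\int_0^1\|u\|^2\log^{-\beta}(e+\|u\|)\dd t<\infty$ if and only if $\beta\le2$.
\end{enumerate}
\end{corollary}

\begin{proof}
Only (ii) needs an argument. Let $f$ be the decreasing rearrangement of $\|u\|$ and let $L(s)=\log(e/s)$. Suppose $\beta\le2$. Since $f(s)\le\|u\|_{L^1}/s$, the assumption gives $f/L\in L^2(0,1)$. We have $\omega_u(s)/s=\int_0^1f(rs)\dd r$ and $L(rs)\le L(r)L(s)$. By Minkowski's inequality,
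\[
\Big\|\frac{\omega_u}{sL}\Big\|_{L^2}\le\|f/L\|_{L^2}\int_0^1r^{-1/2}L(r)\dd r<\infty .
\]
As $1/(sL)$ is not integrable, the Cauchy--Schwarz inequality forces $1/\omega_u\notin L^2$. This is \eqref{O}.

For $\beta>2$, choose $a$ with $1<2a<\beta-1$ and a modulus with $\omega(s)=s^{1/2}L(s)^a$ near $0$. Theorem~\ref{thm:two} applies to it. Its controls satisfy $f(s)\le Cs^{-1/2}L(s)^a$, and so belong to the class in (ii).
\end{proof}

\subsection{One scalar control}

A single control drives all links at once, and the faster neighbor of the intended link would dominate the motion. We block that neighbor by routing it through strongly damped modes. This is a dissipative form of the Zeno effect \cite{MiSu}.

\begin{theorem}\label{thm:one}
There is a lossless system $\dot x=Ax+u(t)Bx$ with $B\in\mathcal L(X,X_{-1/2})$ and a real scalar control that fails at every modulus with
\[
\omega(s)=s^{1/2}\exp\big(3\log^{2/3}(1/s)\big)\qquad\text{near }0 .
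\]
In particular, existence, uniqueness and passivity all fail for controls in $\bigcap_{p<2}L^p$.
\end{theorem}

\begin{proof}
Let $X$ have the orthonormal basis $e_j,f_j,f_j'$, $j\ge0$, and put
\[
b_j=2^{j^3},\qquad\tau_j=2^{-7j^2}b_j^{-2},\qquad\gamma_j=2^{-j}/\tau_j,\qquad\rho_j=b_{j+1}/b_j .
\]
Then $\gamma_j\ge b_j^2$, and \eqref{eq:par} holds because $\log(1/\tau_j)\ge j^3$ and $e^3>2^{7/2}$. Let $Ae_j=-b_j^2e_j$, and let $A=-\gamma_j$ on $Y_j=\operatorname{span}\{f_j,f_j'\}$.

Link $j$ is now the span of $e_{j+1},e_j,f_j,f_j'$. We identify these vectors with $(1,0)$, $(\mathrm i,0)$, $(0,1)$, $(0,\mathrm i)$ in $\mathbb C^2$. On the link let
\[
R_j=\mathrm i\begin{pmatrix}0&\sqrt7\\ \sqrt7&-6\end{pmatrix},
\]
and let $R_j=0$ on its orthogonal complement. This operator is skew-symmetric and maps $e_j$ and $e_{j+1}$ into $Y_j$. The eigenvalues on $\mathbb C^2$ are $\mathrm i$ and $-7\mathrm i$. So for $\vartheta\in\{\pi/4,\pi/2\}$, the operator $e^{\vartheta R_j}$ acts on the link as multiplication by $e^{\mathrm i\vartheta}$. In particular,
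\[
e^{\pi R_j/2}e_{j+1}=e_j,\qquad e^{\pi R_j/4}(e_j+e_{j+1})/\sqrt2=e_j .
\]
Put $B=\sum_jb_jR_j$. Treating even and odd $j$ separately shows that $B\in\mathcal L(X,X_{-1/2})$.

Apply the constant control $h=\vartheta/(b_j\tau_j)$ on $[0,\tau_j]$, where $j\ge1$. For a unit vector $\zeta$ in link $j$, set
\[
z_0(t)=e^{thb_jR_j}\zeta,\qquad z_1(t)=\gamma_{j+1}^{-1}hb_{j+1}R_{j+1}z_0(t)\in Y_{j+1}.
\]
Since $Az_1=-hb_{j+1}R_{j+1}z_0$, the function $z=z_0+z_1$ satisfies
\[
\dot z-Az-hBz=\dot z_1-Az_0-hb_{j-1}R_{j-1}z_0-hb_{j+1}R_{j+1}z_1 .
\]
Moreover, $\|z_1\|+\tau_j\|\dot z_1\|\le C\rho_j/(\tau_j\gamma_{j+1})$. Thus \eqref{eq:err} gives
\begin{equation}\label{eq:zeno}
\big\|e^{\tau_j(A+hB)}\zeta-e^{\vartheta R_j}\zeta\big\|\le C\Big(\tau_jb_{j+1}^2+\tau_j\gamma_j+\frac1{\rho_{j-1}}+\frac{\rho_j^2}{\tau_j\gamma_{j+1}}\Big)\le C2^{-j}.
\end{equation}
Indeed, the four terms equal $2^{-j^2+6j+2}$, $2^{-j}$, $2^{-3j^2+3j-1}$ and $2^{-13j-6}$. Taking $\vartheta=\pi/2$ yields \eqref{eq:step}.

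To split the cascade, let $g_m$ run $v_m$, then $v_{m+1}$, and then the constant $\pi/(4b_m\tau_m)$ for a time $\tau_m$. Its length and its norm tend to zero. By \eqref{eq:err} and \eqref{eq:v}, the second part moves $e_m$ by at most $b_m^2\sigma_{m+1}+C/\rho_m=o(1)$. So after two parts, $(w_{g_m,0}+w_{g_m,\sigma_m})/\sqrt2$ equals $(e_m+e_{m+1})/\sqrt2+o(1)$. By \eqref{eq:zeno}, the third part takes it to $e_m+o(1)$. Proposition~\ref{prop:split} now applies. Finally, $\omega(s)/s\in L^p(0,1)$ for every $p<2$, which gives the last assertion.
\end{proof}

\section{The critical exponent for a district heating pipe}\label{sec:pipe}

Consider
\begin{equation}\label{eq:pipe}
\partial_t\theta=\partial_\xi^2\theta-u(t)\partial_\xi\theta+r,\qquad\theta(t,0)=\theta(t,1)=0,\qquad\theta(0,\cdot)=\theta_0
\end{equation}
in $X=L^2(0,1)$. Here $A=\partial_\xi^2$ has the domain $H^2\cap H^1_0$, and $B(h)=-h\partial_\xi\in\mathcal L(X,H^{-1})$ is lossless. Mild solutions with a forcing $r\in L^1([0,1];X)$ are defined as before.

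This is the model of \cite[Sec.~4.3]{DGHRT} with normalized constants and with the heat loss removed by an exponential factor, except that we impose a Dirichlet condition at the outlet. With the Neumann condition used there, integration by parts leaves the trace of $\theta$ at the outlet, so $\partial_\xi$ has no bounded extension from $X$ to $X_{-1/2}$.

The next estimate reflects the fact that a velocity of size $\lambda$ creates a boundary layer of width $1/\lambda$.

\begin{lemma}\label{lem:layer}
Let $v$ be a step function with $|v|\le\lambda$, let $\psi\in D(A)$, and put $\varphi(t)=\Phi_v(t,s)\psi$. Then
\[
\|\partial_\xi\varphi(t)\|_{L^1}\le\|\psi'\|_{L^1},\qquad\|\partial_\xi\varphi(t)\|^2\le\max\big\{\|\psi'\|^2,\,2\lambda\|\psi'\|_{L^1}^2\big\}.
\]
\end{lemma}

\begin{proof}
The function $\varphi$ is continuous in $D(A)$ and smooth between the jumps of $v$. There $w=\partial_\xi\varphi$ solves $w_t=(w_\xi-vw)_\xi$, and $w_\xi-vw=\varphi_t$ vanishes at both ends. For smooth convex $\beta$,
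\[
\frac{\mathrm d}{\mathrm dt}\int_0^1\beta(w)=-\int_0^1\beta''(w)\,w_\xi(w_\xi-vw)\le\frac{\lambda^2}4\int_0^1\beta''(w)w^2 .
\]
For $\beta(w)=(w^2+\epsilon^2)^{1/2}$ the right-hand side is at most $\lambda^2\epsilon/4$. Letting $\epsilon\to0$ gives the first bound.

For $\beta(w)=w^2/2$ the identity gives $\frac12\frac{\mathrm d}{\mathrm dt}\|w\|^2\le\|w_\xi\|(\lambda\|w\|-\|w_\xi\|)$. Since $w$ has a zero, $\|w\|_{L^\infty}^2\le2\|w\|\|w_\xi\|$. This implies Nash's inequality $\|w\|^3\le2\|w\|_{L^1}^2\|w_\xi\|$. Hence $\|w\|$ decreases whenever $\|w\|^2>2\lambda\|\psi'\|_{L^1}^2$.
\end{proof}

\begin{theorem}\label{thm:pipe}
Let $\theta_0\in X$ and $r\in L^1([0,1];X)$.
\begin{enumerate}[(i)]
\item For every $u\in L^1(0,1)$, problem \eqref{eq:pipe} has a mild solution with $\|\theta(t)\|\le\|\theta(s)\|+\int_s^t\|r\|$ for all $s\le t$.
\item If $u$ belongs to $L^{3/2}$, or only to weak $L^{3/2}$, this is the only mild solution. In particular, for $r=0$ the pipe is passive with storage function $\frac12\|\theta\|^2$.
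\item There is a positive $u\in\bigcap_{p<3/2}L^p(0,1)$ for which \eqref{eq:pipe} with $\theta_0=0$ and $r=0$ has a nonzero mild solution.
\end{enumerate}
\end{theorem}

In (iii), heat enters at the inlet on a Cantor set of times, and the flow carries it away before diffusion can return it to the boundary. At each such time this is the mechanism behind Petrovsky's irregular boundary points \cite{Pet}. We use a Cantor set of dimension $1/4$, just large enough to make the solution continuous in $L^2$.

\begin{proof}
\emph{Step 1: Proof of (i).} Let $v,\tilde v$ be step functions and $\psi\in D(A)$. Put $\varphi=\Phi_v(\cdot,s)\psi$ and $d=\varphi-\Phi_{\tilde v}(\cdot,s)\psi$. Lemma~\ref{lem:layer} gives $\|d\|_{L^\infty}\le2\|\psi'\|_{L^1}$, and so
\[
\frac12\frac{\mathrm d}{\mathrm dt}\|d\|^2\le|v-\tilde v|\,|\langle\partial_\xi\varphi,d\rangle|\le2\|\psi'\|_{L^1}^2|v-\tilde v| .
\]
Therefore, as step functions $v$ tend to $u$ in $L^1$, the contractions $\Phi_v(t,s)$ converge strongly and uniformly in $(t,s)$ to an evolution family $\Phi_u(t,s)$. The function $\Phi_u(t,0)\theta_0+\int_0^t\Phi_u(t,s)r(s)\dd s$ is a uniform limit of mild solutions for the controls $v$. It is thus a mild solution for $u$, and it satisfies the stated bound.

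\emph{Step 2: Proof of (ii).} Let $\theta$ be a mild solution with $\theta_0=0$ and $r=0$. For $\lambda\ge1$ we have $\int(|u|-\lambda)_+\le C\lambda^{-1/2}$. So there is a step function $v$ with $|v|\le\lambda$ and $\|u-v\|_{L^1}\le C\lambda^{-1/2}$. Given $t_1\in(0,1]$ and $\psi\in D(A)$, solve
\[
-\partial_t\varphi=A\varphi+v\partial_\xi\varphi,\qquad\varphi(t_1)=\psi .
\]
Then $\varphi$ is continuous in $D(A)$ and Lipschitz in $X$. The product rule applies and gives
\[
\langle\theta(t_1),\psi\rangle=\int_0^{t_1}(u-v)\langle\theta,\partial_\xi\varphi\rangle\dd t .
\]
Let $\epsilon>0$. As $\theta([0,1])$ is compact in $X$, there is $M$ such that each $\theta(t)$ lies within $\epsilon$ of a function bounded by $M$. Lemma~\ref{lem:layer}, with time reversed, yields
\[
|\langle\theta(t_1),\psi\rangle|\le C\lambda^{-1/2}\big(M+\epsilon\lambda^{1/2}\big),
\]
where $C$ depends only on $u$ and $\psi$. Letting $\lambda\to\infty$ and then $\epsilon\to0$ shows that $\theta=0$.

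\emph{Step 3: The velocity in (iii).} Let $\ell_k=16^{-k}(1+k/8)^8$, so that $\ell_0=1$ and $\ell_{k+1}<\ell_k/4$. Starting from $[0,1]$, repeatedly replace each interval of length $\ell_k$ by its two end intervals of length $\ell_{k+1}$. Let $\mathcal C$ be the resulting Cantor set, and let $\mu$ give mass $2^{-k}$ to each interval of generation $k$. An arbitrary interval of length $\ell_k$ meets at most one of these. Hence
\begin{equation}\label{eq:pot}
\sup_t\int_{|t-s|\le\ell_n}|t-s|^{-1/4}\dd\mu(s)\le\sum_{k\ge n}2^{1-k}\ell_{k+1}^{-1/4}\le C\sum_{k\ge n}(k+1)^{-2}.
\end{equation}
Let $\gamma(\delta)=\delta^{-1/2}\log(1/\delta)$, which decreases on $(0,1)$, and define
\[
u(t)=\gamma(\operatorname{dist}(t,\mathcal C)).
\]
The $\ell_k$-neighborhood of $\mathcal C$ has measure at most $3\cdot2^k\ell_k$. So, for $p<3/2$,
\[
\int_0^1u^p\dd t\le\sum_k3\cdot2^k\ell_k\,\gamma(\ell_{k+1})^p\le C\sum_k(k+1)^{10}(4^p/8)^k<\infty .
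\]
For $s\in\mathcal C$ and $s<t\le1$, the distance traveled by the flow satisfies
\begin{equation}\label{eq:travel}
a(t,s):=\int_s^tu\ge\int_0^{t-s}\gamma\ge2\sqrt{t-s}\,\log\frac1{t-s}.
\end{equation}

\emph{Step 4: The solution in (iii).} Choose $t_*>0$ with $a(t_*,0)\le1/2$. It suffices to work on $[0,t_*]$, because (i) continues any mild solution. With the heat kernel $G(t,\xi)=(4\pi t)^{-1/2}e^{-\xi^2/(4t)}$, put for $s\in\mathcal C$
\[
K_s(t,\xi)=G\big(t-s,\xi-a(t,s)\big)\quad\text{for }t>s,\qquad K_s(t,\xi)=0\quad\text{for }t\le s .
\]
For $t>s$ we have $\partial_tK_s=\partial_\xi^2K_s-u\partial_\xi K_s$, as well as $\|K_s(t)\|_{L^1}\le1$ and $\|K_s(t)\|\le(t-s)^{-1/4}$.

At $\xi\in\{0,1\}$ we have $a(t,s)\le|\xi-a(t,s)|\le1$. By \eqref{eq:travel}, the Gaussian factor there is at most $\exp(-\log^2(t-s))$, which decays faster than every power of $t-s$. Consequently the functions
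\[
L_s(t,\xi)=(1-\xi)K_s(t,0)+\xi K_s(t,1),\qquad r_s=\partial_tL_s+u\,\partial_\xi L_s
\]
satisfy, uniformly in $s$,
\begin{equation}\label{eq:small}
\|L_s(t)\|\le C(t-s)_+,\qquad\|r_s(t)\|\le C(1+u(t))(t-s)_+ .
\end{equation}
For $t>s$, the function $H_s=K_s-L_s$ takes values in $D(A)$ and solves the equation with forcing $-r_s$.

Let $\psi\in D(A)$. As $t\downarrow s$, the mass of $K_s(t)$ concentrates at $\xi=0$, where $\psi$ vanishes. Hence $\langle H_s(t),\psi\rangle\to0$, and for all $t\le t_*$,
\[
\langle H_s(t),\psi\rangle=\int_0^t\langle H_s,\psi''+u\psi'\rangle-\langle r_s,\psi\rangle\dd\tau .
\]
The integrand is bounded in $L^1(0,t_*)$ uniformly in $s$, because $\psi''\in L^2$ and $\psi'\in L^\infty$. We may therefore integrate this identity with respect to $\mu$.

The function $H=\int H_s\dd\mu(s)$ is continuous in $X$. Indeed, $H_s(t)$ is continuous in $(s,t)$ away from $s=t$, and the contribution of $|t-s|\le\ell_n$ is uniformly small by \eqref{eq:pot} and \eqref{eq:small}. Thus $H$ is a mild solution with $H(0)=0$ and forcing $-\bar r$, where $\bar r=\int r_s\dd\mu(s)$. By (i) and \eqref{eq:small}, there is a mild solution $\tilde H$ with $\tilde H(0)=0$, forcing $\bar r$, and $\|\tilde H(t)\|\le Ct$. Then $\theta=H+\tilde H$ is a mild solution with zero data.

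It remains to show that $\theta\ne0$. For $s<t\le t_*$ we have $\int_0^1K_s(t,\xi)\dd\xi\ge c_0:=\int_0^{1/2}G(1,\xi)\dd\xi>0$. So for large $k$,
\[
\int_0^1\theta(\ell_k,\xi)\dd\xi\ge c_0\,\mu([0,\ell_k))-C\ell_k=c_02^{-k}-C\ell_k>0 .\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:con}

When the output co-located with the multiplicative control is continuous on the state space, the parabolic passivity theorem of \cite{DGHRT} extends from $L^2$ to all multiplicative controls satisfying \eqref{O}. No weaker bound on $\omega_u$ suffices for this class, already for a lossless system with two scalar controls. With one scalar control the Lebesgue exponent $2$ is still optimal, while for the Dirichlet pipe the optimal exponent for uniqueness and passivity is $3/2$. We have not determined whether \eqref{O} remains the exact condition for systems with one scalar control, nor the exact condition on $\omega_u$ for the pipe.

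\begin{thebibliography}{99}

\bibitem{BCC} P.~Bonicatto, G.~Ciampa, and G.~Crippa. Weak and parabolic solutions of advection--diffusion equations with rough velocity fields. \emph{J. Evol. Equ.}, 24, 2024. arXiv:2306.15529.

\bibitem{CCFS} A.~Cheskidov, P.~Constantin, S.~Friedlander, and R.~Shvydkoy. Energy conservation and Onsager's conjecture for the Euler equations. \emph{Nonlinearity}, 21:1233--1252, 2008.

\bibitem{CLiu} A.~Cheskidov and X.~Liu. Inverse energy cascade and non-uniqueness for the advection-diffusion equation. arXiv:2610.01779, 2026.

\bibitem{CLuo} A.~Cheskidov and X.~Luo. Energy equality for the Navier--Stokes equations in weak-in-time Onsager spaces. \emph{Nonlinearity}, 33, 2020. arXiv:1802.05785.

\bibitem{DGHRT} A.~Dahmani, H.~Gernandt, R.~Hosfeld, T.~Reis, and T.~Tasci. Well-posedness and passivity for a class of bilinear control systems. arXiv:2608.12112, 2026.

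\bibitem{Dep} N.~Depauw. Non unicit\'e des solutions born\'ees pour un champ de vecteurs BV en dehors d'un hyperplan. \emph{C. R. Math. Acad. Sci. Paris}, 337:249--252, 2003.

\bibitem{HJS} R.~Hosfeld, B.~Jacob, and F.~L. Schwenninger. Integral input-to-state stability of unbounded bilinear control systems. \emph{Math. Control Signals Systems}, 34:273--295, 2022.

\bibitem{MiSu} B.~Misra and E.~C.~G. Sudarshan. The Zeno's paradox in quantum theory. \emph{J. Math. Phys.}, 18:756--763, 1977.

\bibitem{MS} T.~Moerschell and M.~Sorella. Non-uniqueness of parabolic solutions for advection-diffusion equation. arXiv:2410.03308, 2024.

\bibitem{Pet} I.~Petrowsky. Zur ersten Randwertaufgabe der W\"armeleitungsgleichung. \emph{Compositio Math.}, 1:383--419, 1935.

\bibitem{TW} M.~Tucsnak and G.~Weiss. \emph{Observation and Control for Operator Semigroups}. Birkh\"auser, Basel, 2009.

\end{thebibliography}

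\end{document}
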